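# Message Passing for Distributed Online Multiple Kernel Learning on Networks with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed online multiple kernel learning of Chae and Hong, the learners of a tree network may weight their kernels by passing accumulated losses along the edges. On a network with cycles these messages count the same loss repeatedly, in general exponentially often. We ask how well a learner can still do from the unchanged messages. The original weights have linear regret as soon as there is one cycle. Nevertheless, on every connected network a local linear filter removes the duplicates and restores regret $O(\sqrt{T\log P})$ for $P$ kernels and $T$ rounds. For regular or bounded-degree networks of minimum degree at least three, we show that the minimax regret from a learner's aggregated messages is $\Theta(\sqrt{K_jT\log P})$, with an explicit $K_j$. On a regular network, $K_j$ is essentially Kemeny's constant with each eigenvalue seen by learner $j$ counted only once. On a random regular network of $J$ learners, duplication costs as much as a feedback delay of $J^{1-o(1)}$ rounds, however the incoming messages are processed.

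## I. Introduction

Devices that learn from streaming data often have to choose a kernel without pooling their measurements. Online multiple kernel learning trains one predictor per kernel and combines the predictors with exponential weights [2]. Chae and Hong [1] carry this scheme to a network. Their algorithm, DOMKL, has a local step that trains the predictors and a global step that forms the weights.

Remark 2 of [1] makes the weights reflect the whole network. Each learner sends each neighbor its own accumulated loss, combined with what it has heard from its other neighbors. On a tree, every loss reaches every learner exactly once. The remark extends the rule to networks whose girth exceeds the horizon and warns of duplication otherwise. This leaves a natural question: *can a learner undo the duplication from what it receives, and at what cost in regret?*

Earlier work mostly avoids duplication or assumes fixed observations. RelaySum [3] runs the same recursion on spanning trees. Consensus propagation [4] attenuates the messages, and [5] studies the unattenuated recursion for a fixed average on regular graphs. Weiss [6] corrects belief propagation on a single loop. Hamdi and Krishnamurthy [7] give topological conditions under which repeated information can be removed in social learning.

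The closest method is the finite-time consensus of Sundaram and Hadjicostis [8], in which a node filters its own iterates with a minimal polynomial. We borrow this idea of cancelling poles. Here, however, the recursion is unstable and receives new adversarial input in every round. To our knowledge, neither a regret guarantee nor a limit on all possible corrections was known on networks with cycles.

Several tools come from elsewhere. The generating function below belongs to the theory of the Ihara zeta function [9]–[11], which Watanabe and Fukumizu [12] connected to loopy belief propagation. Limitations caused by unstable poles are classical in control [13], and Blaschke products of minimal polynomials appear in mixing bounds [14]. Blocks of random signs are the usual adversary for delayed prediction [15].

**Contributions:** We leave the messages of [1] unchanged and prove the following.

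- With any cycle in the network, the original weights have linear regret for every learning rate.
- On every connected network, a local filter gives regret $O(\sqrt{T\log P})$, with a constant polynomial in the network size. The total squared disagreement of the weights stays bounded in $T$.
- For regular or bounded-degree networks of minimum degree at least three, this filter is optimal up to a constant among all strategies, linear or not, that use the aggregated messages.
- On tori, hypercubes and random regular networks, inspecting the incoming messages separately gives essentially no improvement.

Section II recalls the messages, and Section III constructs the filter. Section IV proves the regret bounds, Section V evaluates them on standard networks, and Section VI concludes. The lemmas are proved in the appendices.

*Notations:* We write $\mathbf 1$ for the all-ones vector, $\mathbf e_j$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean or operator norm. Learners are indexed by $i,j$, rounds by $t$, and kernels by $p\in[P]$, where $P\ge2$. For $h>0$, $\Omega_h\subset\mathbb C$ is the open disc with diameter $(0,h)$. Logarithms are natural unless marked.

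## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple connected graph on $J\ge2$ learners. Learner $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. The smallest and largest degrees are $\delta$ and $\Delta$. Let $\mathbf A$ be the adjacency matrix, and put
$$\mathbf Q=\operatorname{diag}(d_i-1),\qquad \chi=J-|\mathcal E|.$$

Let $\ell^p_{i,t}$ be the loss of kernel $p$ at learner $i$ in round $t$. After taking logarithms and shifting the time index, the rule of [1, Remark 2] reads
$$m^p_{i\to j,t}=\sum_{\tau\le t}\ell^p_{i,\tau}+\sum_{k\in\mathcal N_i\setminus\{j\}}m^p_{k\to i,t-1},\qquad m^p_{i\to j,0}=0,\tag{1}$$
$$b^p_{j,t}=\sum_{\tau\le t}\ell^p_{j,\tau}+\sum_{i\in\mathcal N_j}m^p_{i\to j,t-1},\tag{2}$$
$$\hat q^p_{j,t+1}\propto\exp(-b^p_{j,t}/\eta_g).\tag{3}$$
We call $b^p_{j,t}$ the *score*. It contains $\ell^p_{i,\tau}$ once for every non-backtracking walk from $i$ to $j$ of length at most $t-\tau$.

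Drop the index $p$ and pass to formal power series, such as $b_j(z)=\sum_tb_{j,t}z^t$. On each edge, $b_i=m_{i\to j}+zm_{j\to i}$. Combining the two orientations gives
$$(1-z^2)m_{i\to j}=b_i-zb_j.\tag{4}$$
Substitution in (2) yields
$$\mathbf M(z)\mathbf b(z)=(1+z)\boldsymbol\ell(z),\qquad \mathbf M(z)=\mathbf I-z\mathbf A+z^2\mathbf Q.\tag{5}$$
This is the matrix of the Ihara–Bass formula [9]. The matrices $\mathbf M(1)$ and $\mathbf M(-1)$ are the Laplacian and the signless Laplacian.

From now on, fix a learner $j$. Then
$$b_j(z)=\frac{\mathbf g(z)^{\mathsf T}\boldsymbol\ell(z)}{1-z},\qquad \mathbf g(z)=(1-z^2)\mathbf M(z)^{-1}\mathbf e_j,\tag{6}$$
and $g_i(z)$ counts the non-backtracking walks from $i$ to $j$ by length. We will also use
$$\mathbf M(z)\mathbf 1=(z-1)\mathbf v(z),\qquad \mathbf v(z)=(z\mathbf Q-\mathbf I)\mathbf 1,\qquad \mathbf 1^{\mathsf T}\mathbf v(1)=-2\chi.\tag{7}$$

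List the poles of $\mathbf g$ on the Riemann sphere as $z_1,\dots,z_r$, repeating each according to its largest order among the entries of $\mathbf g$. Cramer's rule writes $\mathbf g$ with numerators and a common denominator of degree at most $2J$. Hence $r\le2J$.

## III. Methods

### A. Counting the Duplicates

When $\mathcal G$ has a cycle, the walk series diverges at $z=1$. With two or more independent cycles, its analytic continuation is nevertheless finite there and is the same for all learners.

**Lemma 1.** *Let $\chi\ne0$ and $h_0=1/(24J^6)$. On the disc $|z-1|\le h_0$, the function $\mathbf g$ is analytic and $\|\mathbf g(z)\|_1\le7J/|\chi|$. Moreover, $\mathbf g(1)=\mathbf 1/\chi$.*

*Proof:* See Appendix A. ∎

In this regularized sense, every loss is counted $1/\chi$ times. The identity is a close relative of the known expansion of $\det\mathbf M(z)$ at $z=1$ [11]. It shows that the network average is present in the score, masked by the growing terms that come from the poles.

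For $\delta\ge3$, we measure the cost of removing those terms by
$$K_j=\sum_{k=1}^r\frac{1-|z_k|^2}{|1-z_k|^2}.\tag{8}$$

**Lemma 2.** *Let $\delta\ge3$.*

1. *We have $r\ge1$ and $|z_k|<1$ for all $k$. Non-real poles satisfy $|z_k|\le2^{-1/2}$.*
2. *For $s\in\Omega_{1/2}$, $\ \|\mathbf g(1+s)\|_1\le 12|s|/(\delta\operatorname{Re}s)$.*
3. *We have $r\le6K_j\log_2(2\Delta)$.*
4. *If $\mathcal G$ is regular, then $r\le6K_j$ and*
$$K_j=\frac{\Delta}{\Delta-2}+2(\Delta-2)\sum_{\lambda}\frac1{\Delta-\lambda}.\tag{9}$$
*The sum runs over the distinct eigenvalues $\lambda\neq\Delta$ of $\mathbf A$ that have an eigenvector not vanishing at $j$.*

*Proof:* See Appendix B. ∎

For comparison, Kemeny's constant of a regular graph is $\sum_{\lambda\ne\Delta}\Delta/(\Delta-\lambda)$, summed with multiplicities.

### B. The Proposed Filter

Write
$$\bar\ell^p_t=\frac1J\sum_i\ell^p_{i,t},\qquad \Lambda^p_t=\sum_{\tau\le t}\bar\ell^p_\tau.$$
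A real power series $F$ is a *filter of lag $\beta$* for learner $j$ if the coefficients of $F(z)\mathbf g(z)=\sum_n\boldsymbol\Phi_nz^n$ satisfy
$$\sum_n\boldsymbol\Phi_n=\mathbf 1/J,\qquad \sum_nn\|\boldsymbol\Phi_n\|_1\le\beta.$$

The learner can compute $\hat\Lambda^p_{j,t}=\sum_{n<t}F_nb^p_{j,t-n}$ from its scores. By (6),
$$\hat\Lambda^p_{j,t}=\sum_{\tau\le t}(\boldsymbol\Phi_0+\dots+\boldsymbol\Phi_{t-\tau})^{\mathsf T}\boldsymbol\ell^p_\tau.$$
For losses in $[0,1]$, it follows that
$$|\hat\Lambda^p_{j,t}-\Lambda^p_t|\le\sum_{\tau\le t}\ \sum_{n>t-\tau}\|\boldsymbol\Phi_n\|_1\le\beta\qquad\text{for all }t.\tag{10}$$

**Lemma 3.** *Let $\chi\ne0$ and $0<h\le1/2$, and suppose that*
$$\frac{|\chi|}{J}\|\mathbf g(1+s)\|_1\le B\frac{|s|}{\operatorname{Re}s}\qquad(s\in\Omega_h).$$
*Put*
$$\Gamma=\frac{r+1}h+\sum_k\frac1{|1-z_k|},\qquad \varepsilon=\frac1\Gamma,\qquad \xi(z)=\frac{z-1}{1-(z-1)/h},\qquad \xi_k=\xi(z_k).$$
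*Then the following is a filter of lag $75B\Gamma$:*
$$F(z)=\frac\chi J\left(\frac{\varepsilon}{1+\varepsilon-z}\right)^2\frac{2\varepsilon}{2\varepsilon-\xi}\prod_{k=1}^r\frac{1-\xi/\xi_k}{1-\xi/(2\varepsilon-\bar\xi_k)}.\tag{11}$$

*Proof:* See Appendix C. ∎

**Remark 1.** If $\chi=0$, the network has exactly one cycle, of length $\gamma$ say. Let $h_i$ be the distance from $i$ to the cycle. If $i$ and $j$ attach at distinct cycle vertices that are $a$ steps apart, then
$$g_i=z^{h_i+h_j}\,\frac{z^a+z^{\gamma-a}}{1-z^\gamma}.$$
If they attach at the same vertex, then
$$g_i=z^{\operatorname{dist}(i,j)}+\frac{2z^{h_i+h_j+\gamma}}{1-z^\gamma}.$$
In both cases $(1-z^\gamma)g_i$ is a polynomial of degree at most $2J$. Its value at $1$ is $2$, and its absolute coefficients sum to at most $4$. Thus $F=(1-z^\gamma)/(2J)$ has lag $4J$.

> **Algorithm 1: Filtered message passing (at learner $j$)**
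>
> **Input:** a filter $F$ and a learning rate $\eta$.
>
> **Initialization:** $\hat q^p_{j,1}=1/P$.
>
> **Iteration:** for $t=1,\dots,T$ and each $p\in[P]$:
> - Obtain $\ell^p_{j,t}$ from the local step.
> - Exchange the messages (1) and form the score (2).
> - Compute $\hat\Lambda^p_{j,t}=\sum_{n<t}F_nb^p_{j,t-n}$.
> - Set $\hat q^p_{j,t+1}\propto\exp(-\eta\hat\Lambda^p_{j,t})$.

**Remark 2.** For $\chi\ne0$, a learner that knows $J$ can find its filter without knowing the graph, in the spirit of [8]. Run (1) on two auxiliary inputs supported in round 1: all ones, and independent Gaussians. The scores give the Taylor coefficients of $\mathbf 1^{\mathsf T}\mathbf g$ and of a random combination of the $g_i$. Each of these rational functions is determined by $4J+1$ coefficients. The first gives $J/\chi$, and the second almost surely has the same poles as $\mathbf g$.

**Remark 3.** The recursion (1) amplifies rounding errors, so we assume exact arithmetic. This does not require growing messages. Suppose the losses lie on a finite grid and are scaled to integers. Then $\det\mathbf M(z)\,b_j(z)$ has integer coefficients bounded independently of $T$, and it determines $b_j$. The messages can therefore be sent modulo a fixed integer.

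## IV. Theoretical Analysis

The messages are meant to select a kernel for the whole network. We accordingly measure accuracy and discrepancy by
$$\mathrm{regret}^j_{\rm a}(T)=\sum_{t=1}^T\sum_{p=1}^P\hat q^p_{j,t}\bar\ell^p_t-\min_p\Lambda^p_T,\qquad \mathrm{regret}_{\rm d}(T)=\sum_{t=1}^T\max_{i,k}\|\hat{\mathbf q}_{i,t}-\hat{\mathbf q}_{k,t}\|_1^2.$$

Let $\mathcal R_j(T)$ be the minimax expected value of $\mathrm{regret}^j_{\rm a}(T)$ when $\hat{\mathbf q}_{j,t+1}$ may be any randomized function of the scores and own losses of learner $j$ through round $t$. Let $\mathcal R^+_j(T)\le\mathcal R_j(T)$ be the minimax value when the learner also sees each individual message entering those scores. In both cases it knows $\mathcal G$ and $T$.

We use two conditions.

- **(a1)** The losses form an arbitrary array in $[0,1]$, fixed in advance.
- **(a2)** The minimum degree is at least $3$.

Condition (a1) treats the global step as an experts problem. The upper bounds thus apply to any local step with bounded losses, while the lower bounds are worst-case over loss arrays.

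**Theorem 1.** *Assume (a1).*

*(a) If $\mathcal G$ has a cycle and $P=2$, then for all large $T$ there are losses on which the weights (3) have $\mathrm{regret}^j_{\rm a}(T)\ge T/21$ for every $\eta_g>0$.*

*(b) On every connected network, every learner has a filter of lag $O(J^7)$. If the learners run Algorithm 1 with filters of lag $\beta\ge1$ and $\eta=\sqrt{\log P/(\beta T)}$, then*
$$\mathrm{regret}^j_{\rm a}(T)\le2\sqrt{\beta T\log P},\qquad \mathrm{regret}_{\rm d}(T)\le4\beta\log P.$$

The last bound is stronger than the agreement of weights postulated in assumption (a4) of [1].

**Theorem 2.** *Assume (a1) and (a2). For all $T\ge T_0(\mathcal G,P)$,*
$$c\sqrt{K_jT\log P}\le\mathcal R_j(T)\le C\sqrt{K_jT\log P}.$$
*The constants $c,C>0$ depend only on $\Delta$, and they are absolute if $\mathcal G$ is regular. Algorithm 1 attains the upper bound for every $T$. If the automorphisms fixing $j$ act transitively on $\mathcal N_j$, the same bounds hold for $\mathcal R^+_j(T)$.*

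**Theorem 3.** *Assume (a1). Fix $\Delta\ge3$, a learner $j$ and $\epsilon\in(0,1)$. Let $\mathcal G$ be a uniformly random $\Delta$-regular graph on $J$ vertices. With probability tending to one as $J\to\infty$, for every $P$ and all $T\ge T_0(\mathcal G,P)$,*
$$c\sqrt{J^{1-\epsilon}\,T\log P}\le\mathcal R^+_j(T)\le\mathcal R_j(T)\le C\sqrt{JT\log P},$$
*where $c,C>0$ depend only on $\Delta$.*

### A. Proof of Theorem 1

*(a) Failure of the original weights:* Give every learner the loss vector $(1,0)$ in the first $T_1=\lceil0.3T\rceil$ rounds and $(0,1)$ afterwards. Let $n(t)$ count the non-backtracking walks of length at most $t$ ending at $j$. For $T_1\le t\le T$,
$$b^1_{j,t}=\sum_{\tau\le T_1}n(t-\tau),\qquad b^2_{j,t}=\sum_{T_1<\tau\le t}n(t-\tau).$$
We claim that $b^1_{j,t}\ge b^2_{j,t}$ throughout this range when $T$ is large.

If $\chi=0$, Remark 1 gives $n(t)=2Jt/\gamma+O(1)$. Hence
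$$b^1_{j,t}-b^2_{j,t}=\frac J\gamma\big(t^2-2(t-T_1)^2\big)+O(T).$$
This is positive for large $T$, because $t-T_1\le0.7t$ and $t\ge0.3T$.

If $\chi<0$, then $n(t)$ is the volume of a ball in the universal covering tree. The largest volume of a ball of radius $t$ is submultiplicative in $t$ and lies between $n(t)$ and $n(t+J)$. Thus $n(t)=e^{\alpha t+o(t)}$. Here $\alpha>0$, since the fundamental group is free of rank at least two. The claim follows from $b^1_{j,t}\ge n(t-1)$ and $b^2_{j,t}\le Tn(t-T_1)$.

Kernel 2 therefore has weight at least $1/2$ in every round after $T_1$. The regret is at least $(T-T_1)/2-T_1$, which exceeds $T/21$ for large $T$.

*(b) Accuracy and discrepancy after filtering:* For $\chi=0$, use Remark 1. Otherwise, Lemma 1 allows $h=h_0$ and $B=7$ in Lemma 3, and $\Gamma\le(2r+1)/h_0=O(J^7)$.

Let $q^{\star p}_{t+1}\propto\exp(-\eta\Lambda^p_t)$ be the centralized Hedge weights. Their regret is at most $\log P/\eta+\eta T/8$ [16, Theorem 2.2]. The derivative of the softmax map in a direction $\mathbf a$ has $\ell_1$-norm
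$$\sum_pq^p|a_p-\langle\mathbf q,\mathbf a\rangle|\le\|\mathbf a\|_\infty.$$
So (10) gives $\|\hat{\mathbf q}_{j,t}-\mathbf q^\star_t\|_1\le\eta\beta$. Consequently,
$$\mathrm{regret}^j_{\rm a}(T)\le\frac{\log P}\eta+\frac{\eta T}8+\frac{\eta\beta T}2,\qquad \mathrm{regret}_{\rm d}(T)\le4\eta^2\beta^2T.$$
Substituting $\eta$ gives both bounds. The accuracy bound uses only the filter of learner $j$. ∎

### B. Proof of Theorem 2

For a set $S$ of learners containing $j$, the *$S$-view* consists of the past scores of the learners in $S$ and the past losses of $j$. The next lemma says that either a large amount of loss can be hidden from this view, or a certain analytic function exists.

**Lemma 4.** *Let $H\ge8$ be an integer, $\theta=1-1/H$ and $W>0$. At least one of the following holds.*

*(i) For all large $T$, the minimax regret with the $S$-view is at least $c_0W\sqrt{T\log P/H}$, where $c_0>0$ is absolute.*

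*(ii) There is a real vector power series $\mathbf E$ such that*
$$\sum_{n\ge0}\theta^n\sum_{i\ne j}|E_{i,n}|\le W,$$
*and such that $\boldsymbol\Phi=\mathbf 1/J+(1-z)\mathbf E$ satisfies $(\mathbf M\boldsymbol\Phi)_i=0$ for all $i\notin S$.*

*If $S=\{j\}$ and the automorphisms fixing $j$ are transitive on $\mathcal N_j$, the lemma also holds with $\mathcal R^+_j(T)$ in (i).*

*Proof:* See Appendix D. ∎

Write $K=K_j$ and $\kappa=\max\{\Delta/\delta,\,r/K\}$. By Lemma 2, $\kappa$ is bounded in terms of $\Delta$, and $\kappa\le6$ for regular graphs. It suffices to obtain constants that depend only on $\kappa$.

*(a) The upper bound:* Since $|\chi|/J\le\Delta/2$, Lemma 2 allows $h=1/2$ and $B=6\kappa$ in Lemma 3. A real pole satisfies
$$\frac1{|1-z_k|}=\frac12+\frac12\cdot\frac{1-|z_k|^2}{|1-z_k|^2},$$
and a non-real pole satisfies $1/|1-z_k|\le4$. Hence
$$\Gamma\le2(r+1)+K/2+4r\le9\kappa K.$$
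Theorem 1(b) now applies with $\beta=4050\kappa^2K\ge1$.

*(b) The lower bound:* Set
$$\omega=288\log(49\kappa),\qquad W=\frac K{60\kappa^2\omega},\qquad H=\lceil2K\rceil,\qquad x=1-\frac\omega K.$$
If $W<1$, then $K$ is bounded in terms of $\kappa$. The usual $\Omega(\sqrt{T\log P})$ bound for experts [16, Section 3.7], with identical losses at all learners, then suffices.

Assume $W\ge1$, so that $3/4\le x<\theta$. Apply Lemma 4 with $S=\{j\}$. Alternative (i) is the desired bound, so we suppose (ii) and derive a contradiction.

*Step 1: bounding the remaining coordinate.* For $i\in\mathcal N_j$, the equation $(\mathbf M\boldsymbol\Phi)_i=0$ and (7) give
$$zE_j=(1+(d_i-1)z^2)E_i-z\sum_{k\in\mathcal N_i\setminus\{j\}}E_k-\frac{v_i(z)}J.$$
Thus $E_j$ also converges absolutely on $|z|\le\theta$. Averaging over $i\in\mathcal N_j$ gives $|zE_j|\le\kappa W+W+1\le3\kappa W$. By the maximum principle, $|E_j|\le4\kappa W$. Hence $\|\mathbf E(z)\|_1\le5\kappa W$ on that disc.

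*Step 2: turning poles into zeros.* We have $\mathbf M\boldsymbol\Phi=\phi\,\mathbf e_j$ for an analytic scalar $\phi$, and so $(1-z^2)\boldsymbol\Phi=\phi\,\mathbf g$. Therefore $\phi$ vanishes at every $z_k$ in $|z|<\theta$, with multiplicity. By (7), $\phi=(z-1)\mathbf v^{\mathsf T}\boldsymbol\Phi$. It follows that $y=\mathbf v^{\mathsf T}\boldsymbol\Phi/\delta$ has these zeros too.

Let $\bar d$ be the mean degree. Step 1 gives
$$\Big|y(z)-\frac{(\bar d-1)z-1}\delta\Big|\le5\kappa^2W|1-z|=\frac K{12\omega}|1-z|.\tag{12}$$
For real $z\ge3/4$, the fraction on the left is at least $1/6$. Hence $y\ge1/12$ on $[x,\theta)$.

By (8), every positive pole has $1-z_k>1/K\ge2/H$. Such a pole lies below $\theta$, and so it must lie below $x$. Together with Lemma 2, this shows
$$|1-z_k|\ge1-x\qquad\text{for all }k.\tag{13}$$

*Step 3: counting the zeros.* Let $I=\{k:1-|z_k|\ge2/H\}$. A pole outside $I$ is real and negative, and it contributes at most $2/H\le1/K$ to (8). These poles contribute at most $r/K\le\kappa\le K/2$ in total. The poles in $I$ therefore contribute at least $K/2$.

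Define
$$Y(z)=\frac{y(z)}{2\kappa\,\big(1+(K/\omega)(1-z)\big)}.$$
Since $\operatorname{Re}(1-z)>0$, inequality (12) gives $|Y|\le1$ on $|z|<\theta$. Also $Y(x)\ge1/(48\kappa)$. Dividing out the zeros by Blaschke factors gives
$$Y(x)\le\prod_{k\in I}a_k,\qquad a_k=\left|\frac{\theta(x-z_k)}{\theta^2-\bar z_kx}\right|.$$

We have $\theta^2-x^2\ge\omega/(2K)$. For $k\in I$, we have $\theta^2-|z_k|^2\ge(1-|z_k|^2)/4$. By (13),
$$|\theta^2-\bar z_kx|\le(1-\theta^2)+(1-x)+|1-z_k|\le3|1-z_k|.$$
Therefore
$$\sum_{k\in I}(1-a_k^2)=\sum_{k\in I}\frac{(\theta^2-x^2)(\theta^2-|z_k|^2)}{|\theta^2-\bar z_kx|^2}\ge\frac\omega{72K}\cdot\frac K2=\frac\omega{144}.$$
Using $a\le e^{-(1-a^2)/2}$, we obtain $Y(x)\le e^{-\omega/288}=1/(49\kappa)$, a contradiction.

The statement about $\mathcal R^+_j$ follows from the last sentence of Lemma 4. ∎

### C. Proof of Theorem 3

We use two published results, each of which holds with probability tending to one.

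- *Spectral gap* [17]. The second largest eigenvalue of $\mathbf A$ is at most $2\sqrt{\Delta-1}+o(1)$.
- *Local law* [18]; see [19] for large $\Delta$. Fix $\alpha\in(0,1)$. For $a,b\in\{j\}\cup\mathcal N_j$, the entry $G_{ab}(\lambda)$ of $(\lambda\mathbf I-\mathbf A)^{-1}$ differs by $o(1)$ from the corresponding entry on the infinite $\Delta$-regular tree. This holds uniformly for $|\operatorname{Re}\lambda|\le\sqrt{\Delta-1}$ and $J^{-1+\alpha}\le|\operatorname{Im}\lambda|\le1$.

The second statement is the entrywise local law, specialized to the bulk and to a fixed vertex, whose neighborhood is a tree with probability tending to one.

We also need to know that a bounded analytic function cannot vary rapidly along an entire arc.

**Lemma 5.** *Let $Y$ be analytic on the unit disc, with $|Y|\le1$. Suppose $|Y(w_0)|\ge e^{-a}$ at a point with $1-|w_0|\ge1/H$. If $\mathcal A\subset\{|w|\le0.9\}$ is an annulus centered at $0$ of width $\nu\le1/2$, then*
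$$\int_{\mathcal A}|Y'/Y|\,d(\mathrm{area})\le C\,aH\nu\log(1/\nu),$$
*where $C$ is absolute.*

*Proof:* See Appendix E. ∎

*(a) The upper bound:* The spectral gap and (9) give $K_j=O(J)$. Now apply Theorem 2.

*(b) The lower bound:* Let $S=\{j\}\cup\mathcal N_j$. By (4), the $S$-view determines all messages received by $j$. Apply Lemma 4 with $H=\lceil J^{1-\epsilon}\rceil$ and $W=H/4$. It again suffices to rule out (ii). Implied constants below may depend on $\Delta$, and we write $D=\Delta-1$.

Let $\boldsymbol\Psi$ be the restriction of $\boldsymbol\Phi$ to $\mathcal V\setminus\{j\}$, and let $\mathbf A'$ be the adjacency matrix of $\mathcal G-j$. By (ii),
$$\boldsymbol\phi=\big((1+Dz^2)\mathbf I-z\mathbf A'\big)\boldsymbol\Psi\tag{14}$$
is supported on $\mathcal N_j$. We identify it with its restriction to $\mathcal N_j$ and put $\mathbf X=(\boldsymbol\phi,\boldsymbol\Psi_{\mathcal N_j})\in\mathbb C^{2\Delta}$.

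*Step 1: $\mathbf X$ varies slowly somewhere on the circle $|z|=D^{-1/2}$.* On $|z|<\theta$ we have $\|\mathbf X\|=O(H)$. At $x=1-2/H$, we have $\mathbf 1^{\mathsf T}\boldsymbol\Psi(x)\ge1/2-1/J\ge1/4$. Summing the entries of (14) gives
$$\mathbf 1^{\mathsf T}\boldsymbol\phi(x)-x\sum_{i\in\mathcal N_j}\Psi_i(x)=(1-x)(1-Dx)\,\mathbf 1^{\mathsf T}\boldsymbol\Psi(x).$$
Hence $\|\mathbf X(x)\|_1\ge1/(4H)$.

Choose an orthonormal basis in which all coordinates of $\mathbf X(x)$ have equal modulus. Rescale by $z=\theta w$ and divide by a constant multiple of $H$. Each coordinate then satisfies Lemma 5 with $w_0=x/\theta$ and $a=O(\log J)$.

Let $\nu=J^{-1+\epsilon/2}$, and consider the radial segments
$$z=D^{-1/2}e^{\sigma+\mathrm i\varphi},\qquad|\sigma|\le\nu,$$
for $|\varphi-\pi/2|\le1/4$. By Lemma 5 and Fubini's theorem, there is one segment on which every coordinate $Y$ satisfies
$$\int|Y'/Y|=O(H\nu\log^2J)=o(1).$$
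No coordinate vanishes on this segment. Its inner and outer endpoints $z_-$ and $z_+$ therefore satisfy
$$\mathbf X(z_-)\ne\mathbf 0,\qquad\|\mathbf X(z_+)-\mathbf X(z_-)\|=o(\|\mathbf X(z_-)\|).\tag{15}$$

*Step 2: the local law forces a jump.* Put
$$\lambda(z)=1/z+Dz=2\sqrt D\cosh(\sigma+\mathrm i\varphi).$$
Both $\lambda(z_\pm)$ lie in the range of the local law with $\alpha=\epsilon/2$. By (14),
$$\boldsymbol\Psi_{\mathcal N_j}=z^{-1}\mathbf G'(\lambda)\boldsymbol\phi,$$
where $\mathbf G'$ is the $\mathcal N_j\times\mathcal N_j$ block of $(\lambda\mathbf I-\mathbf A')^{-1}$. Its entries are $G_{ab}-G_{aj}G_{jb}/G_{jj}$.

On the tree, $\mathbf G'=\mu\mathbf I$ and $G_{jj}=\mu/(1-\mu^2)$, where $\mu$ is the root of $D\mu^2-\lambda\mu+1=0$ of smaller modulus. This root is $z_-$ at the inner endpoint and $1/(Dz_+)$ at the outer one. In particular, $G_{jj}$ is bounded away from zero. The local law now gives
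$$\boldsymbol\Psi_{\mathcal N_j}(z_-)=(\mathbf I+o(1))\boldsymbol\phi(z_-),\qquad \boldsymbol\Psi_{\mathcal N_j}(z_+)=\big(e^{-2\nu-2\mathrm i\varphi}\mathbf I+o(1)\big)\boldsymbol\phi(z_+).$$

The scalar $e^{-2\nu-2\mathrm i\varphi}$ has negative real part, so its distance from $1$ is at least $1$. Subtracting the two relations and using (15) gives $\|\boldsymbol\phi(z_-)\|=o(\|\mathbf X(z_-)\|)$. But the first relation gives $\|\mathbf X(z_-)\|\le2\|\boldsymbol\phi(z_-)\|$. This contradicts $\mathbf X(z_-)\ne\mathbf 0$. ∎

## V. Examples

On a tree, $F=1/J$ is a filter whose lag is at most the diameter. Restricting (1) to a breadth-first spanning tree therefore gives lag at most $2\operatorname{diam}(\mathcal G)$. Table I compares this with the cost of using all edges.

**Table I. Diameter and effective delay**

| Network | Diameter | $\mathcal R_j(T)^2/(T\log P)$ for large $T$ |
|---|---|---|
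| Complete graph, $J\ge4$ | $1$ | $\Theta(1)$ |
| Hypercube, $J\ge8$ | $\log_2J$ | $\Theta(\log J\log\log J)$ |
| Two-dimensional torus, odd prime side | $\Theta(\sqrt J)$ | $\Theta(J\log J)$ |
| Torus of fixed dimension $d\ge3$, odd prime side | $\Theta(J^{1/d})$ | $\Theta(J)$ |
| Doubled ring | $\Theta(J)$ | $\Theta(J^2)$ |
| Random regular graph of fixed degree | $\Theta(\log J)$ | $J^{1-o(1)}$ |

The last row is Theorem 3. The other graphs are arc-transitive, so (9) includes every eigenvalue other than $\Delta$, and Theorem 2 also covers $\mathcal R_j^+$. Thus every row holds for $\mathcal R^+_j$ as well.

- *Complete graph.* The only eigenvalue in (9) is $-1$.
- *Hypercube of dimension $n$.* The eigenvalues are $n-2k$, so $K_j=\frac n{n-2}+(n-2)\sum_{k=1}^n\frac1k$.
- *Torus of prime side $n$.* The eigenvalues are $\sum_{a=1}^d(\zeta^{k_a}+\zeta^{-k_a})$, where $\zeta=e^{2\pi\mathrm i/n}$. The only rational relations among $1,\zeta,\dots,\zeta^{n-1}$ are multiples of their sum. An eigenvalue therefore determines $\mathbf k$ up to signs and order. Multiplicities are at most $2^dd!$, and $K_j\asymp\sum_{0<\|\mathbf k\|_\infty<n/2}n^2/\|\mathbf k\|^2$.
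- *Doubled ring.* Replace each vertex of an $n$-cycle by two copies, and join all copies of adjacent vertices. The eigenvalues are $4\cos(2\pi k/n)$ and $0$, so $K_j\asymp n^2$.

The cost of duplication is thus not determined by the diameter or the spectral gap. A random regular network mixes in logarithmic time, yet its effective delay is almost linear in its size.

## VI. Concluding Remarks

The messages of [1] support sublinear regret on every connected network, although the weights originally attached to them fail as soon as there is a cycle. A local filter recovers the network's cumulative loss with bounded error. For regular or bounded-degree networks of minimum degree at least three, the unavoidable price is the pole sum $K_j$. That price is small on complete graphs and hypercubes. On random regular networks it is so large that pruning to a spanning tree reduces the effective delay exponentially.

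Two cases remain open. For networks with vertices of degree one or two, we have only a polynomial upper bound, whose exponent we have not optimized. For a learner that sees the individual messages, we have no general formula outside the symmetric and random networks treated above.

## Appendix A: Proof of Lemma 1

Let $z=1+s$ with $0<|s|\le h_0$, excluding the finitely many points where $\mathbf M(z)$ is singular. Write
$$\mathbf w=\mathbf M(z)^{-1}\mathbf e_j=\alpha\mathbf 1+\mathbf w_\perp,\qquad \mathbf w_\perp\perp\mathbf 1.$$
We have $\mathbf M(z)=\mathbf M(1)+s((2+s)\mathbf Q-\mathbf A)$, and the matrix multiplying $s$ has norm at most $4J$.

The second smallest Laplacian eigenvalue is at least $J^{-2}$. Indeed, a real unit vector orthogonal to $\mathbf 1$ has two entries differing by at least $J^{-1/2}$, and Cauchy–Schwarz along a path between them gives the bound. Hence
$$\|\mathbf w_\perp\|\le J^2(1+4J|s|\,\|\mathbf w\|).$$

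By (7), $s\,\mathbf v(z)^{\mathsf T}\mathbf w=1$. Also $|\mathbf v(z)^{\mathsf T}\mathbf 1|=|-2\chi+s\operatorname{tr}\mathbf Q|\ge|\chi|$ and $\|\mathbf v(z)\|\le2J^{3/2}$. Thus $|\alpha\chi|\le1/|s|+2J^{3/2}\|\mathbf w_\perp\|$, and
$$\|\mathbf w\|\le\frac{\sqrt J}{|\chi s|}+3J^2\|\mathbf w_\perp\|\le\frac{\sqrt J}{|\chi s|}+3J^4+12J^5|s|\,\|\mathbf w\|.$$
The last term is at most $\|\mathbf w\|/2$. Using $|\chi|\le J^2$, we obtain
$$\|\mathbf g(z)\|_1\le3|s|\sqrt J\,\|\mathbf w\|\le\frac{6J}{|\chi|}+18J^{9/2}|s|\le\frac{7J}{|\chi|}.$$
So the rational function $\mathbf g$ has no pole in the disc.

Finally, $\mathbf M(1)\mathbf g(1)=\mathbf 0$, so $\mathbf g(1)$ is a multiple of $\mathbf 1$. Equations (6) and (7) give $\mathbf v^{\mathsf T}\mathbf g=-(1+z)$. At $z=1$, this identifies the multiple as $1/\chi$. ∎

## Appendix B: Proof of Lemma 2

*Part 1.* Since $\mathbf Q$ is invertible, $\mathbf g$ is finite at infinity. It is not constant, so $r\ge1$.

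We locate the poles as in [10]. Suppose $\mathbf M(z)\mathbf x=\mathbf 0$ for a unit vector $\mathbf x$. Then $\mu=1/z$ solves $\mu^2-a\mu+c=0$, where $a=\mathbf x^*\mathbf A\mathbf x$ is real and $c=\mathbf x^*\mathbf Q\mathbf x\in[2,\Delta-1]$. Since $\mathbf M(\pm1)\succeq0$, we have $|a|\le c+1$.

If $\mu$ is non-real, then $|\mu|^2=c\ge2$. If $\mu$ is real, then $\mu^2+c\le(c+1)|\mu|$, so $1\le|\mu|\le c$.

It remains to exclude $z=\pm1$. Since $\chi<0$, Lemma 1 excludes $1$. If $\mathcal G$ is not bipartite, $\mathbf M(-1)$ is invertible. If it is bipartite, then $g_i(-z)=\pm g_i(z)$, so $-1$ is not a pole either.

*Part 2.* On $\Omega_{1/2}$ we have $|s|^2<\frac12\operatorname{Re}s$. With $z=1+s$,
$$\operatorname{Re}\Big(\frac1z+(d_i-1)z\Big)-d_i=(d_i-2)\operatorname{Re}s+\operatorname{Re}\frac{s^2}z\ge\Big(d_i-\frac52\Big)\operatorname{Re}s\ge\frac\delta6\operatorname{Re}s.$$
Thus $\mathbf M(z)/z$ is diagonally dominant by columns with this margin. Its inverse has $\ell_1$ operator norm at most $6/(\delta\operatorname{Re}s)$. Multiplying by $|1-z^2|/|z|\le2|s|$ gives the claim.

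*Part 3.* Put $\mu_k=1/z_k$. The polynomial $\prod_k(\mu-\mu_k)$ is the reversal of the least common denominator of $\mathbf g$, so it has rational coefficients. It divides the monic integer polynomial $\det(\mu^2\mathbf I-\mu\mathbf A+\mathbf Q)$, so its coefficients are integers. It does not vanish at $-1$, and hence $\prod_k|1+\mu_k|\ge1$.

Let $r'$ count the indices with $|1+\mu_k|\ge1/2$. Every factor is at most $\Delta$, so $\Delta^{r'}2^{-(r-r')}\ge1$. That is, $r\le r'\log_2(2\Delta)$. Each of these $r'$ poles is positive or has modulus at most $2^{-1/2}$. It therefore contributes at least $1/6$ to (8), and $r'\le6K_j$.

*Part 4.* Let $D=\Delta-1$, and let $\boldsymbol\Pi_\lambda$ be the spectral projections of $\mathbf A$. Then
$$\mathbf g(z)=\sum_\lambda\frac{1-z^2}{1-\lambda z+Dz^2}\,\boldsymbol\Pi_\lambda\mathbf e_j.$$
Different eigenvalues give different poles, and each term of (8) equals $\operatorname{Re}\frac{1+z_k}{1-z_k}$.

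The eigenvalue $\Delta$ gives the single pole $1/D$ and contributes $\Delta/(\Delta-2)$. The eigenvalue $-\Delta$, if present, gives the single pole $-1/D$ and contributes $(\Delta-2)/\Delta$. Any other $\lambda$ with $\boldsymbol\Pi_\lambda\mathbf e_j\ne\mathbf 0$ gives two poles $z',z''$, possibly equal, which contribute
$$\frac{2(1-z'z'')}{(1-z')(1-z'')}=\frac{2(\Delta-2)}{\Delta-\lambda}.$$
This proves (9). Each eigenvalue involved contributes at least $1/3$ and has at most two poles, so $r\le6K_j$. ∎

## Appendix C: Proof of Lemma 3

With $s=z-1$, we have $1/\xi=1/s-1/h$. Thus $\Omega_h$ corresponds to the half-plane $\operatorname{Re}\xi>0$, and there
$$\frac{|s|}{\operatorname{Re}s}\le\frac{|\xi|}{\operatorname{Re}\xi}.$$
The hypothesis excludes poles in this half-plane. It also excludes a pole at $s=h$, which is $\xi=\infty$. Lemma 1 excludes $\xi=0$. So each $\xi_k$ is finite and nonzero, with $\operatorname{Re}\xi_k\le0$. The definition of $\Gamma$ gives $\varepsilon\le h$ and $\sum_k\varepsilon/|\xi_k|\le1$.

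Write
$$F\mathbf g=\Big(\frac{\varepsilon}{1+\varepsilon-z}\Big)^2\mathbf U.$$
The zeros in (11) cancel the poles of $\mathbf g$. Hence $\mathbf U$ is analytic on $\operatorname{Re}\xi\le\varepsilon$, and it tends to zero as $\xi\to\infty$.

On the line $\operatorname{Re}\xi=\varepsilon$ we have $2\varepsilon-\xi=\bar\xi$. The $k$th factor of the product in (11) therefore has modulus $|2\varepsilon-\bar\xi_k|/|\xi_k|\le1+2\varepsilon/|\xi_k|$. On that line,
$$\|\mathbf U\|_1\le\frac{2\varepsilon}{|\xi|}\cdot e^2\cdot B\frac{|\xi|}\varepsilon=2e^2B.$$
The maximum principle extends this bound to $\operatorname{Re}\xi\le\varepsilon$.

In the $s$-plane, the region $\operatorname{Re}\xi>\varepsilon$ is the disc with diameter $(\varepsilon/(1+\varepsilon/h),\,h)$, which lies in $\operatorname{Re}s>\varepsilon/2$. So the bound holds on $|z|\le1+\varepsilon/2$. On the boundary circle of this last disc, the mean of $|\varepsilon/(1+\varepsilon-z)|^2$ is
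$$\frac{\varepsilon^2}{(1+\varepsilon)^2-(1+\varepsilon/2)^2}\le\varepsilon.$$
Cauchy's formula gives $\|\boldsymbol\Phi_n\|_1\le2e^2B\varepsilon(1+\varepsilon/2)^{-n}$. Since $\sum_nn(1+\varepsilon/2)^{-n}\le5/\varepsilon^2$,
$$\sum_nn\|\boldsymbol\Phi_n\|_1\le10e^2B/\varepsilon\le75B\Gamma.$$

The non-real poles come in conjugate pairs, so $F$ is real. It is analytic at $0$, and $F(1)\mathbf g(1)=\mathbf 1/J$ by Lemma 1. ∎

## Appendix D: Proof of Lemma 4

Consider vectors $\mathbf u_0,\dots,\mathbf u_N\in\mathbb R^J$, where $\mathbf u_n$ perturbs the losses $n$ rounds before a deadline. Put $\mathbf u(z)=\sum_n\mathbf u_nz^{-n}$. Call $\mathbf u$ *hidden* if both of the following hold:

- its $j$th coordinate vanishes;
- for each $i\in S$, the Laurent series of $\mathbf e_i^{\mathsf T}\mathbf M(z)^{-1}\mathbf u(z)$ at $0$ contains only positive powers.

By (5), a hidden perturbation leaves the $S$-view unchanged through the deadline. Let
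$$W_N=\max\Big\{\frac1J\sum_n\mathbf 1^{\mathsf T}\mathbf u_n:\ \mathbf u\text{ hidden},\ \|\mathbf u_n\|_\infty\le\theta^n\Big\}.$$

*Case 1: $W_N>W$ for some $N$.* Take a maximizer, and set $\mathbf u_n=\mathbf 0$ outside $0\le n\le N$. For each $k$ with $N<kH\le T$ and each $p$, draw an independent uniform sign $\sigma^p_k$. Use the losses
$$\boldsymbol\ell^p_t=\frac12\mathbf 1+\frac14\sum_k\sigma^p_k\,\mathbf u_{kH-t}.$$
They lie in $[0,1]$, because $1/(1-\theta^H)<2$.

The losses of round $t$ involve only signs with $kH\ge t$. The view before that round does not depend on those signs. Every strategy therefore has expected total loss $T/2$. On the other hand,
$$\Lambda^p_T=\frac T2+\frac{W_N}4\sum_k\sigma^p_k.$$
By the central limit theorem and uniform integrability, the expected regret is asymptotic to
$$\frac{W_N}4\sqrt{T/H}\;\mathbb E\max_{p\le P}Z_p,$$
where the $Z_p$ are independent standard Gaussians. This expectation is at least an absolute multiple of $\sqrt{\log P}$, which proves (i).

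In the symmetric case, first average $\mathbf u$ over the automorphisms fixing $j$. This preserves feasibility and the objective. The perturbations of the messages entering $j$ are then all equal. By (2), their sum vanishes in every score through the deadline, so each of them vanishes. The same argument thus bounds $\mathcal R^+_j(T)$.

*Case 2: $W_N\le W$ for all $N$.* Collect the Lagrange multipliers of the Laurent coefficient constraints into a polynomial vector $\boldsymbol\phi$ of degree at most $N$, supported on $S$. Linear programming duality gives
$$W_N=\min_{\boldsymbol\phi}\ \sum_{n\le N}\theta^n\sum_{i\ne j}|E_{i,n}|,\qquad \mathbf E=\mathbf M^{-1}\boldsymbol\phi-\frac{\mathbf 1}{J(1-z)}.$$
For each minimizer, $\boldsymbol\Phi=\mathbf 1/J+(1-z)\mathbf E$ satisfies $\mathbf M\boldsymbol\Phi=(1-z)\boldsymbol\phi$. This vanishes outside $S$.

Along a diagonal subsequence $N\to\infty$, every coefficient $E_{i,n}$ with $i\ne j$ converges, and the limit obeys the bound in (ii). If all neighbors of $j$ lie in $S$, the equations outside $S$ do not involve $E_j$, and we set $E_j=0$. Otherwise, the equation at a neighbor outside $S$ expresses each coefficient of $E_j$ through finitely many convergent coefficients. In both cases the equations pass to the limit, which gives (ii). ∎

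## Appendix E: Proof of Lemma 5

Factor $Y=\mathcal Be^{-U}$, where $\mathcal B$ is the Blaschke product of the zeros $\alpha_k$ and $\operatorname{Re}U\ge0$. Both $-\log|\mathcal B(w_0)|$ and $\operatorname{Re}U(w_0)$ are at most $a$.

Each zero contributes at least $(1-|\alpha_k|^2)(1-|w_0|^2)/8$ to $-\log|\mathcal B(w_0)|$. Hence $\sum_k(1-|\alpha_k|^2)\le8aH$.

Harnack's inequality gives $\operatorname{Re}U(0)\le2aH$, and the Herglotz formula gives $|U'(w)|\le2\operatorname{Re}U(0)/(1-|w|)^2$. Thus, for $|w|\le0.9$,
$$\left|\frac{Y'(w)}{Y(w)}\right|\le400\,aH+10\sum_k\frac{1-|\alpha_k|^2}{|w-\alpha_k|}.$$

The part of $\mathcal A$ within distance $t$ of any point has area $O(\min\{t^2,\nu t\})$. Therefore $\int_{\mathcal A}|w-\alpha|^{-1}\,d(\mathrm{area})=O(\nu\log(1/\nu))$, uniformly in $\alpha$. Integrating the displayed bound proves the lemma. ∎
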